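\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Thin}{\mathrm{Thin}}
\newcommand{\List}{\mathrm{List}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}

\title{Approximating the Gumbel-Max Coupling of\\ Log-Concave Distributions in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
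When one realization of a Gumbel process is used to sample two distributions, the samples are identical with a probability that depends on the overlap of the distributions and not on the dimension. For uniform distributions on two sets, it is the volume of the intersection divided by the volume of the union. Generic searches for the argmax, however, take exponential time. We show that for every fixed $\varepsilon>0$ this agreement probability can be reproduced to within $\varepsilon$ in polynomial time, in a real arithmetic model, for all log-concave densities whose support has polynomially bounded aspect ratio and whose logarithm has a polynomially bounded Lipschitz constant there. Each run sees only its own target and a shared seed, and its sample has inverse polynomial error in total variation. The same holds for bases of matroids and high temperature Ising models. The main step is a construction in which, after conditioning on a small share of the noise, each such distribution is generated by a few rounds of independent coordinates, while the overlap between any two targets is almost unchanged.
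\end{abstract}

\section{Introduction}

A sampler is usually judged one distribution at a time. Many applications ask for more: two runs that use the same random seed on similar distributions should usually return the very same sample, although neither run knows the other's target. This requirement appears in similarity search \cite{broder,moulton}, counterfactual inference \cite{oberst}, speculative decoding \cite{daliri}, and replicable learning \cite{ilps,bun}.

The Gumbel process meets it. Maddison, Tarlow and Minka \cite{astar} showed that the argmax of a log density perturbed by this process is an exact sample, and they designed A$^*$ sampling to find it. The perturbation does not depend on the target, so it couples all targets at once. Two argmaxes coincide with a probability $J(p,q)$ that is at least $(1-\TV)/(1+\TV)$, where $\TV$ is the total variation distance between $p$ and $q$ \cite{moulton,daliri}. No method has a better guarantee over all pairs \cite{bavarian}.

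High dimensions were left open in \cite{astar}, where the uniform distribution on a ball is given as an example on which the search gains little over rejection. If only a sample is wanted, Markov chains handle this example, and log-concave distributions in general, in polynomial time \cite{lv}. They do not provide the coupling. We ask whether the coupling can also be had in polynomial time, and show that it can, to any fixed accuracy.

Let $\mathcal{L}(d,n)$ be the class of densities $p\propto\exp(\phi)$ supported on a convex body in the unit ball of $\R^d$, where the body contains a ball of radius $1/n$ and $\phi$ is concave and $n$-Lipschitz on the body. A run is given the center of the inner ball, a membership oracle, and an oracle for $\phi$. Different targets may have different bodies and centers. Throughout, arithmetic on reals, elementary functions and the Gaussian CDF have unit cost. We write $H$ for the Hellinger distance, $H^2=\frac12\int(\sqrt p-\sqrt q)^2$, and $C$ for absolute constants.

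\begin{theorem}\label{thm:main}
Fix $\varepsilon>0$. For all $d,n\geq1$ and $\delta\in(0,1/2]$ there is a sampler whose seed length and expected running time are polynomial in $d$, $n$ and $1/\delta$, with the following properties. On a target $p\in\mathcal{L}(d,n)$ it returns a label $\Lambda_p$ and a point $X_p$, which is a function of the label and the seed only. For any $p,q\in\mathcal{L}(d,n)$, run with the same random seed,
\begin{enumerate}
\item[(a)] the law of $X_p$ is within $\delta$ of $p$ in total variation;
\item[(b)] $|\Prob(\Lambda_p=\Lambda_q)-J(p,q)|\le\varepsilon$, and so $\Prob(X_p=X_q)\ge J(p,q)-\varepsilon$;
\item[(c)] $\Prob(X_p\neq X_q)\le 2\,\TV(p,q)+\varepsilon H(p,q)+\delta$.
\end{enumerate}
A variant, also polynomial time, satisfies (a) and, with $v=\TV(p,q)$,
\begin{enumerate}
\item[(d)] $\Prob(X_p\neq X_q)\le C\log(dn/\delta)\,v\sqrt{\log(e/v)}+\delta$.
\end{enumerate}
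\end{theorem}

For uniform distributions on bodies $A$ and $B$ we have $J=\vol(A\cap B)/\vol(A\cup B)$. Part (b) is therefore a polynomial time version of MinHash \cite{broder} for convex bodies, even when they occupy an exponentially small fraction of the ambient ball.

There are two difficulties. The first is that a sample is built from many small decisions, and a sampler that commits to each one separately accumulates a chance of disagreement from each. We postpone commitment by carrying short weighted lists of partial samples, taken from the top of a Gumbel process. This is affordable when the decisions fall into few rounds, with independence inside each round. Applied directly to $d$ dependent coordinates, it takes superpolynomial time.

The second difficulty is the main one: a log-concave distribution has no visible independence. Our key observation is that independence can be created at almost no cost in overlap. We reveal the sample through Gaussian noise and spend a small fraction $\gamma$ of that noise on carrying all of the dependence between coordinates. Conditional on this part of the noise, which the runs share, only logarithmically many rounds remain and each is a product of Gaussians. Conditioning could push two targets apart. We prove that it does so by only $O(\sqrt\gamma)$, in every dimension. The proofs of the constructions are in the Appendix.

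\section{The Gumbel Process as a Coupling}

The Gumbel process with base measure $dx$ can be represented by a Poisson process of pairs $(G_k,X_k)$ with intensity $e^{-g}\,dg\,dx$ \cite{astar,maddison16}. The sample for a density $p$ is the location that maximizes $G_k+\log p(X_k)$. A point at $(g,x)$ wins for both $p$ and $q$ exactly when the process has no point in a region of mass $e^{-g}\int\max\{p(y)/p(x),q(y)/q(x)\}\,dy$. Integrating over $(g,x)$ gives the formula of Moulton and Jiang \cite{moulton},
\begin{equation}\label{eq:J}
J(p,q)=\int_{p(x)q(x)>0}\left(\int\max\left\{\frac{p(y)}{p(x)},\frac{q(y)}{q(x)}\right\}dy\right)^{-1}dx .
\end{equation}
The value does not depend on the base measure. With counting measure it is the agreement probability of the ordinary Gumbel-Max trick.

It is easier to work with weighted distances. For $a\in[0,1]$ and $\bar a=1-a$, let
\[
D_a(p,q)=\int|ap-\bar aq|,\qquad H_a(p,q)^2=\int\left(\sqrt{ap}-\sqrt{\bar aq}\right)^2 .
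\]
Both lie in $[0,1]$, and neither increases when the same map is applied to both distributions. Also $D_{1/2}=\TV$ and $H_{1/2}=H$. A construction that nearly preserves every $D_a$ nearly preserves $J$.

\begin{lemma}\label{lem:J}
For any two pairs of distributions, possibly on different spaces,
\[
|J(p,q)-J(p',q')|\le 12\left(\int_0^1|D_a(p,q)-D_a(p',q')|\,da\right)^{1/2}.
\]
\end{lemma}

\section{A Construction with Few Rounds}\label{sec:rounds}

Suppose that $X\sim p$ and that we observe $Y(t)=tX+B(t)$, where $B$ is an independent standard Brownian motion. This is stochastic localization \cite{eldan,elalaoui}. Given $Y(t)=y$, the posterior of $X$ and its mean are
\[
p_{y,t}(dx)\propto\exp\left(\langle y,x\rangle-t|x|^2/2\right)p(dx),\qquad b^p(y,t)=\int x\,p_{y,t}(dx).
\]
The Jacobian of $b^p$ in $y$ is $\Cov(p_{y,t})$. The analysis of the coupling uses only the following two properties. Here and below, $\zeta$ and $\zeta_j$ are independent standard Gaussian vectors.

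\begin{definition}\label{def:regular}
Let $\alpha,T\ge1$ and $\delta\in(0,1/2]$. A family of distributions on the unit ball of $\R^d$ is $(\alpha,T,\delta)$-regular, with decoder $\Phi:\R^d\to\R^d$, if every member $p$ satisfies
\begin{enumerate}
\item (covariance) $\Cov(p_{y,t})\preceq\frac{\alpha}{1+t}I$ for all $y\in\R^d$ and $0\le t\le 2T$;
\item (decoding) if $X\sim p$, the law of $\Phi(X+\sqrt{2/T}\,\zeta)$ is within $\delta$ of $p$ in total variation.
\end{enumerate}
\end{definition}

We will see in Section~\ref{sec:examples} that $\mathcal{L}(d,n)$ is regular with $\alpha=2$ and polynomial $T$.

Consider one step of the observation process. From $Y(t)=y$, the increment over a time $h$ has the law of $hX+\sqrt h\,\zeta$ with $X\sim p_{y,t}$. Its coordinates are dependent. Replacing $X$ by its mean would make them independent, but the steps would then have to shrink polynomially with $d$. Instead we write the increment, exactly in law, as
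\begin{equation}\label{eq:split}
\gamma\Big(\tfrac h\gamma X+B\big(\tfrac h\gamma\big)\Big)+\sqrt{(1-\gamma)h}\;\zeta .
\end{equation}
The bracket is the increment of the observation process over the longer time $h/\gamma$, so it can be generated by a stochastic differential equation. Thus we look ahead, shrink what we find by $\gamma$, and fill in the missing variance with independent noise.

Fix $\gamma\in(0,1/10]$. Let $m$ be the least power of two for which $\lambda=(1+T)^{1/m}-1$ is at most $\gamma^2/\alpha$, so that
\[
m=O\left(\alpha\gamma^{-2}\log(1+T)\right).
\]
Put $t_j=(1+\lambda)^j-1$, $h_j=t_{j+1}-t_j=\lambda(1+t_j)$ and $\sigma_j^2=(1-\gamma)h_j$. Let $\xi=(\xi_0,\dots,\xi_{m-1})$ be independent standard Brownian motions. For a starting point $y$, define
\begin{equation}\label{eq:flow}
dZ_s=b^p(y+Z_s,t_j+s)\,ds+d\xi_j(s),\quad Z_0=0,\qquad \mu_j^p(y)=y+\gamma Z_{h_j/\gamma}.
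\end{equation}
The construction is the chain
\begin{equation}\label{eq:chain}
Y_0=0,\qquad Y_{j+1}=\mu_j^p(Y_j)+\sigma_j\zeta_j .
\end{equation}
Write $P^\xi$ for the law of $(Y_1,\dots,Y_m)$ given $\xi$, and $Q^\xi$ for the same law with target $q$. Under $P^\xi$, the coordinates of each round are independent given the previous round.

\begin{theorem}\label{thm:rounds}
Let $p$ and $q$ satisfy the covariance condition of Definition~\ref{def:regular}.
\begin{enumerate}
\item[(i)] Averaged over $\xi$, the chain has exactly the law of $(Y(t_1),\dots,Y(t_m))$. In particular $Y_m$ has the law of $TX+B(T)$.
\item[(ii)] For all $a\in(0,1)$,
\[
\E D_a(P^\xi,Q^\xi)\le D_a(p,q)+8\sqrt\gamma\,H_a(p,q),\qquad \E H_a(P^\xi,Q^\xi)^2\le16H_a(p,q)^2 .
\]
\item[(iii)] For bounded $F$, $\Var\left(\E[F(Y_m)\mid\xi]\right)\le2\gamma\,\Var F(Y_m)$.
\end{enumerate}
\end{theorem}

The reason for (ii) is an accounting of relative entropy. The shrinkage makes each look-ahead window contribute about a $\gamma$ fraction of the relative entropy that the observation process gains in that window. Each instant lies in about $1/\gamma$ windows. The factors cancel, so an observer who knows $\xi$ can tell the targets apart hardly better than one who does not. The relative entropy between $p$ and $q$ may be infinite, as it is for most pairs of convex bodies, so we compare each of them with their common part.

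\section{A Bottom-Up Construction with Short Lists}\label{sec:lists}

Next we need to run a Gumbel-Max trick on entire trajectories. In this section $P$ is a distribution with full support on $\Sigma^N$, where $\Sigma$ is finite and $N=2^\ell$. We replace $P$ by a random distribution $W^P$ on at most $K$ strings.

The basic operation shortens a distribution $w$ on a finite set. Its seed attaches to each element $x$ the arrival times $E_{x,1}<E_{x,2}<\cdots$ of an independent unit rate Poisson process. The values $G_{x,k}=\log w(x)-\log E_{x,k}$ are the points of a Gumbel process for $w$. Let $G_*$ be the $(K+1)$th largest of them, and set
\[
\Thin(w)(x)\propto\sum_k\psi\big((G_{x,k}-G_*)_+\big),\qquad \psi(u)=u^2e^{(1-\beta)u}.
\]
Only the first $K+1$ arrivals of each element in the support of $w$ are needed. The parameters are
\begin{equation}\label{eq:params}
\beta^2=\frac{\gamma}{36(\ell+1)},\qquad L=\frac2\beta\log\frac{80}{\beta^2},\qquad K=\lceil e^{4L}\rceil .
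\end{equation}

The locations of a Gumbel process are independent of its ordered values \cite{astar}, so normalizing the weights introduces no bias. The factor $u^2$ lets elements enter and leave the list smoothly. The exponential factor makes a typical weight respond to a change in $\log w(x)$ with slope close to one. Algorithm~\ref{alg:list} applies the operation at every node of a binary tree over the coordinates.

\begin{algorithm}[ht]
\caption{$\List(S,P)$, for a block $S$ of coordinates and a distribution $P$ on $\Sigma^S$}
\label{alg:list}
\begin{algorithmic}
\IF{$|S|=1$}
\STATE $w\gets P$
\ELSE
\STATE split $S$ into its first half $S_1$ and second half $S_2$
\STATE $u\gets\List(S_1,\text{ marginal of $P$ on $S_1$})$
\FOR{each $x$ with $u(x)>0$}
\STATE $u_x\gets\List(S_2,P(\cdot\mid x))$
\STATE $w(x,x')\gets u(x)\,u_x(x')$ for each $x'$ with $u_x(x')>0$
\ENDFOR
\ENDIF
\STATE \textbf{return} $\Thin(w)$, using the seed that belongs to block $S$
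\end{algorithmic}
\end{algorithm}

Different blocks have independent seeds, and all calls on one block use the same seed. Let $W^P=\List(\{1,\dots,N\},P)$, and write $W(F)=\sum_xW(x)F(x)$.

\begin{lemma}\label{lem:lists}
For $P$ and $Q$ with full support, every function $F$ and every $a\in(0,1)$,
\[
\E W^P=P,\qquad \Var\,W^P(F)\le\gamma\,\Var_PF,\qquad \E D_a(W^P,W^Q)\le D_a(P,Q)+4\sqrt\gamma\,H_a(P,Q).
\]
\end{lemma}

The cost depends on the number of rounds. Suppose $N=md$, with both factors powers of two, and suppose each round of $d$ coordinates is independent given the earlier rounds. Inside a round, $P(\cdot\mid x)$ does not depend on $x$, so a node needs only two recursive calls. A node that spans several rounds needs at most $K+1$. Hence the algorithm asks for the conditional law of a round at most
\begin{equation}\label{eq:cost}
(K+1)^{\log_2m}=\exp\left(O_\gamma\big(\sqrt{\ell}\,\log\ell\,\log m\big)\right)
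\end{equation}
times, and spends time polynomial in $N$, $K$ and $|\Sigma|$ on each request. With one round per coordinate this bound is superpolynomial in the dimension. With polylogarithmically many rounds it is subpolynomial.

\section{The Sampler}\label{sec:sampler}

The sampler joins the two constructions. We pad $d$ to a power of two with zero coordinates. Let $1/\theta$ be an integer, let $\Sigma=\theta\mathbb{Z}\cap[-1/\theta,1/\theta]$, and let $[y]$ be the point of $\Sigma^d$ nearest to $y$. The target is accessed through a \emph{mean oracle}, which estimates $b^p(y,t)$ with root mean square error at most $\theta$. Each call may use fresh private randomness.

For $y\in\Sigma^d$, let $\hat\mu_j^p(y)$ be the result of solving \eqref{eq:flow} with $\theta^{-2}$ Euler steps and this oracle. The result is stored and reused if the pair $(j,y)$ is requested again. Let $\hat P$ be the law of the Markov chain on $\Sigma^d$ that starts at $0$ and in round $j$ moves from $y$ to $[\hat\mu_j^p(y)+\sigma_j\zeta_j]$. It has full support on $\Sigma^{md}$, and the coordinates within each round are conditionally independent.

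\begin{algorithm}[ht]
\caption{Coupled sampler}
\label{alg:main}
\begin{algorithmic}
\STATE \textbf{shared seed:} the increments of $\xi$, the seeds of the blocks, i.i.d.\ standard Gumbels $G(x)$, a Gaussian $\zeta$
\STATE $W\gets\List(\{1,\dots,md\},\hat P)$, computing $\hat\mu_j^p(y)$ only when needed
\STATE $\Lambda_p=(y_1,\dots,y_m)\gets\arg\max_x\{\log W(x)+G(x)\}$
\STATE \textbf{return} $\Lambda_p$ and $X_p=\Phi\big((y_m+\sqrt T\zeta)/T\big)$
\end{algorithmic}
\end{algorithm}

As written, the seed contains exponentially many independent variables. A run reads few of them, so we look them up in a small table through a pairwise independent hash function.

\begin{theorem}\label{thm:general}
Fix $\varepsilon>0$, and let $\gamma$ be a sufficiently small constant depending only on $\varepsilon$. For an $(\alpha,T,\delta)$-regular family, one can choose $1/\theta$ polynomial in $d,\alpha,T,1/\delta$ so that for all members $p$ and $q$,
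\begin{enumerate}
\item[(a)] the law of $X_p$ is within $C\delta$ of $p$ in total variation;
\item[(b)] $|\Prob(\Lambda_p=\Lambda_q)-J(p,q)|\le\varepsilon+C\sqrt\delta$;
\item[(c)] $\Prob(\Lambda_p\ne\Lambda_q)\le2\,\TV(p,q)+\varepsilon H(p,q)+C\delta$.
\end{enumerate}
If $\alpha$ is at most polylogarithmic in $dT/\delta$, then the seed length, the number of mean oracle calls and the number of other operations, apart from one evaluation of $\Phi$, are polynomial in $dT/\delta$.
\end{theorem}

\textbf{A variant for nearly equal targets.} When two convex bodies differ by a small fraction $v$ of their volume, $H$ is of order $\sqrt v$ and can dominate (c). In that regime it is better to commit after each round. The variant takes $\gamma=1/10$. In each round it applies Algorithm~\ref{alg:list} and a Gumbel-Max step to that round alone, with a fresh shared seed. It forms $X_p$ from the last state as before.

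\begin{theorem}\label{thm:variant}
For an $(\alpha,T,\delta)$-regular family, the variant satisfies part (a) and the cost bound of Theorem~\ref{thm:general}. With $v=\TV(p,q)$, it has
\[
\Prob(X_p\ne X_q)\le C\alpha\log(1+T)\,v\sqrt{\log(e/v)}+C\delta .
\]
\end{theorem}

\section{Comparison to Other Couplings}

Rejection sampling from a shared stream of proposals \cite{broder,kt,holenstein} has the same worst case agreement as the Gumbel process. Its cost is the ratio of proposal volume to target volume, which can be $n^d$ on $\mathcal{L}(d,n)$. A$^*$ sampling can be much faster, and its runtime is well understood for unimodal density ratios on the line \cite{flamich}. These methods give exact samples, which ours does not.

Applying the Gumbel-Max trick one coordinate at a time is fast but loses the guarantee. For unit Gaussians whose means differ by $s/\sqrt d$ in every coordinate, with $s\le1$, the agreement probability is $\exp(-\Omega(s\sqrt d))$ although $\TV\le s$. This $\sqrt d$ loss is familiar from high dimensional rounding \cite{korw} and replicable estimation \cite{hopkins}. For arbitrary efficiently samplable distributions, an efficient coupling of the kind we want is ruled out under cryptographic assumptions \cite{bun}, so some structure is needed. We know of no earlier polynomial time sampler for general convex bodies with an agreement guarantee that is independent of the dimension.

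Several ingredients come from earlier work. The comparison of two flows driven by one Brownian motion, with the difference of drifts measured by relative entropy, is in the spirit of Lehec's use of the F\"ollmer drift \cite{lehec}. The Lipschitz dependence of the flow on its noise is studied in \cite{ms}. Covariance bounds over all tilts are a standard hypothesis in localization arguments \cite{ce}, and \cite{anari23} uses them to sample discrete distributions by decoding a Gaussian channel. The lists combine Gumbel top-$k$ sampling \cite{kool}, the threshold of priority sampling \cite{dlt}, and the recursion of divide-and-conquer sequential Monte Carlo \cite{lindsten}. Using a smooth window so that small differences add in squares is an idea from \cite{korw}. The look-ahead split \eqref{eq:split} and the preservation of overlap in Theorem~\ref{thm:rounds} are what make the running time polynomial for dependent coordinates.

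\section{Examples}\label{sec:examples}

\subsection{Log-Concave Densities}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p\in\mathcal{L}(d,n)$. The posterior $p_{y,t}$ is $t$-strongly log-concave, so its covariance is at most $I/t$ by the Brascamp--Lieb inequality \cite{bl}. It is also at most $I$, because the support lies in the unit ball. Hence the covariance condition holds with $\alpha=2$.

Take $\Phi$ to be the identity. Let $c$ be the center of the inner ball, and let $z$ be a vector with $u=n|z|<1$. For $x$ in the body, both $x'=c+(1-u)(x-c)$ and $x'-z$ lie in the body, within distance $3u$ of $x$. Changing variables from $x'$ to $x$ gives
\[
\int\min\{p(x'),p(x'-z)\}\,dx'\ge(1-u)^de^{-3nu}\ge1-(d+3n)u .
\]
So a shift by any $z$ changes $p$ by at most $n(d+3n)|z|$ in total variation. The decoding condition therefore holds with $T=2dn^2(d+3n)^2/\delta^2$.

Any member of $\mathcal{L}(d,n')$ can be sampled to total variation error $\theta$ in time polynomial in $d$, $n'$ and $1/\theta$ \cite{lv}. Since $p_{y,t}\in\mathcal{L}(d,n+|y|+t)$, averaging $O(\theta^{-2})$ samples of error $\theta/4$ implements the mean oracle. The queried $|y|$ are bounded by a polynomial plus the maximum of $|\xi_j|$ over its window, so the expected time is polynomial. Now apply Theorems~\ref{thm:general} and~\ref{thm:variant} with $\varepsilon/2$ in place of $\varepsilon$, and with a small constant multiple of $\min(\delta,\varepsilon^2)$ in place of $\delta$.
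\end{proof}

\subsection{Matroids and Ising Models}

\begin{corollary}
Fix $\varepsilon,c>0$. Parts (a)--(c) of Theorem~\ref{thm:main} hold, in expected time polynomial in $d$ and $1/\delta$, for each of the following classes:
\begin{enumerate}
\item uniform distributions on the bases of matroids on a common ground set of size $d$, given by independence oracles;
\item Ising models $p(x)\propto\exp(\frac12x^\top Ax+\langle h,x\rangle)$ on $\{-1,1\}^d$, with $0\preceq A\preceq(1-c)I$ and $|h|$ polynomially bounded.
\end{enumerate}
\end{corollary}

\begin{proof}
Encode bases as sign vectors. In both classes every linear tilt has covariance at most $\kappa I$ for a constant $\kappa\ge1$, and can be approximately sampled in polynomial time when the tilt has polynomial norm. For matroids, $\kappa=4$ follows from log-concavity of the basis generating polynomial \cite{aov}, and the sampler is that of \cite{alov}. For Ising models, $\kappa=1/c$ and rapid mixing follow from the Poincar\'e inequality of \cite{ekz}, which holds for all external fields.

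Scale the cube by $1/\sqrt d$. Then $|x|$ is constant, so $p_{y,t}$ is a linear tilt of $p$ and has covariance at most $\kappa I/d$. Decoding by signs fails with probability at most $de^{-T/(4d)}$. So the class is regular with $T=4d\log(d/\delta)$ and $\alpha=\kappa(1+2T)/d=O(\log(d/\delta))$. Apply Theorem~\ref{thm:general}, reducing $\varepsilon$ and $\delta$ as before.
\end{proof}

\subsection{Replicable Convex Optimization}

A learning algorithm is replicable if two runs with the same seed and independent data usually give identical outputs \cite{ilps}. Part (c) turns the regularized Gibbs posterior, used for private optimization in \cite{gll}, into such an algorithm. The losses need not be smooth.

\begin{corollary}
Let $\Omega$ be a convex body as in the definition of $\mathcal{L}(d,n)$. Let the data be $M$ i.i.d.\ convex $1$-Lipschitz losses on $\Omega$, with mean $f$. If $\eta,\rho\in(0,1)$ and $M\ge9d/(\eta\rho)^2$, there is an expected polynomial time algorithm whose output equals, with probability at least $1-\rho$, a random point $X^*\in\Omega$ that is independent of the data and has $\E f(X^*)-\min_\Omega f\le2\eta$. Two runs with the same seed and independent data agree with probability at least $1-2\rho$.
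\end{corollary}

\begin{proof}
Let $\hat f$ be the average loss. On $\Omega$ define $q\propto\exp(-d\hat f/\eta-d|x|^2/2)$, and define $p$ in the same way from $f$. Since $q$ is $d$-strongly log-concave, the log-Sobolev inequality \cite{be} gives
\[
\E\,\KL(p\|q)\le\frac1{2d}\cdot\frac{d^2}{\eta^2}\,\E\int|\nabla\hat f-\nabla f|^2\,dp\le\frac{d}{2\eta^2M}.
\]
Run Theorem~\ref{thm:main} on $q$ with $\varepsilon=1$, $\delta=\min(\rho/2,\eta/4)$ and $n$ enlarged to cover the Lipschitz constant. Replace an output outside $\Omega$ by the given center. Let $X^*$ be the output of a hypothetical run on $p$. Both $\TV$ and $H$ are at most $\sqrt{\KL/2}$, so (c) bounds the disagreement by $\rho/2+\delta\le\rho$. A union bound gives the claim for two runs.

Finally, write $p\propto e^{-V}$ and let $x_0$ minimize $V$ on $\Omega$. Convexity and integration by parts give $\E_pV-V(x_0)\le\E_p\langle\nabla V(x),x-x_0\rangle\le d$. Hence $\E_pf-\min f\le3\eta/2$, and the sampling error adds at most $2\delta\le\eta/2$.
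\end{proof}

\section{Discussion}

The Gumbel process supplies both samples and a coupling between them. For well-bounded log-concave distributions, the samples have long been available in polynomial time by other means. We have shown that the pairwise agreement of the coupling is available as well, to any fixed accuracy.

The result is asymptotic. The list size in \eqref{eq:params} is far too large for practice, and the cost grows exponentially in a power of $1/\varepsilon$. We do not know whether polynomial dependence on $1/\varepsilon$ is possible. The samples are approximate, and we do not produce the maximum value of the process. It also remains open whether the logarithms in part (d) can be removed, and whether the dependence on the aspect ratio in part (b) can be made polylogarithmic.

\newpage
\section*{Appendix}

We prove Lemma~\ref{lem:J}, analyze the two constructions in turn, and then combine them. For a signed measure, $\|\cdot\|_1$ is the total mass of its absolute value.

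\section*{Continuity of the Agreement Probability}

\begin{proof}[Proof of Lemma~\ref{lem:J}]
Let $\nu$ be the law of $u=q/(p+q)$ under $(p+q)/2$. It is a distribution on $[0,1]$ with mean $1/2$. Since $ap-\bar aq=(p+q)(a-u)$ and $\int\max(ap,\bar aq)=(1+D_a)/2$, formula \eqref{eq:J} gives
\[
D_a=2\int|a-u|\,\nu(du),\qquad J=\int\frac{4u(1-u)}{1+D_u}\,\nu(du).
\]
The first formula extends $D_a$ to all real $a$ and shows that it is $2$-Lipschitz. The integrand in the second is then $6$-Lipschitz on $[0,1]$.

Use primes for the second pair. Let $F,F'$ be the CDFs of $\nu,\nu'$, and let $\Delta=\int|F-F'|$ be their Wasserstein distance. Then $\sup_a|D_a-D'_a|\le2\Delta$, and hence $|J-J'|\le8\Delta$.

For $w>0$, the average of $F$ over $[a,a+w]$ is $\frac12+(D_{a+w}-D_a)/(4w)$. As a function of $a$, this average is at $L^1$ distance $w/2$ from $F$. Outside $[0,1]$ we have $D_a=D_a'$, because the means agree. So with $\eta=\int_0^1|D_a-D_a'|\,da$ we get $\Delta\le w+\eta/(2w)$. Optimizing over $w$ gives $\Delta\le\sqrt{2\eta}$, and $8\sqrt2\le12$.
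\end{proof}

\section*{Analysis of the Construction with Few Rounds}

We use three standard facts. In them, $r$ is any distribution on the unit ball and $p$ satisfies the covariance condition.

\emph{Innovations} \cite{elalaoui}. Equation \eqref{eq:flow} with target $r$ has a unique strong solution, since its drift is bounded and Lipschitz. The solution has the law of $(sX+B(s))_{s\ge0}$ with $X\sim r_{y,t}$. Along it, the drift is the posterior mean of $X$, and so is a martingale.

\emph{Girsanov's formula} \cite{weissman}. Let $X\sim r$, and put
\[
e(s)=\E\,|b^r(Y(s),s)-b^p(Y(s),s)|^2,\qquad Y(s)=sX+B(s).
\]
Let $R$ and $P$ be the laws of $(Y(t_1),\dots,Y(t_m))$ for targets $r$ and $p$. The likelihood ratio of the entire path on $[0,T]$ is a function of $Y(T)$. Hence
\begin{equation}\label{eq:girsanov}
\tfrac12\int_0^Te(s)\,ds=\KL(R\|P)\le\KL(r\|p).
\end{equation}

\emph{Means and entropy.} For $t\le2T$, the log Laplace transform of $p_{y,t}$ has Hessian at most $\alpha I/(1+t)$. The variational formula for relative entropy, applied to linear functions, therefore gives for every distribution $\nu$
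\begin{equation}\label{eq:T1}
\left|\int x\,\nu(dx)-b^p(y,t)\right|^2\le\frac{2\alpha}{1+t}\,\KL(\nu\|p_{y,t}).
\end{equation}

Window $j$ has length $h_j/\gamma\le\gamma(1+t_j)/\alpha$. So it ends before $T'=T+\gamma(1+T)/\alpha\le2T$, and its length times the Lipschitz constant of $b^p$ on it is at most $\gamma$. Let $Z^r$ solve \eqref{eq:flow} for target $r$. Comparing it with the solution for $p$ under the same noise, Gr\"onwall's inequality gives
\begin{equation}\label{eq:gronwall}
|\mu_j^r(y)-\mu_j^p(y)|\le\gamma e^\gamma\int_0^{h_j/\gamma}\left|(b^r-b^p)(y+Z_s^r,t_j+s)\right|ds .
\end{equation}

\subsection*{Correctness}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}(i)]
The noises $\xi_j$ and $\zeta_j$ are independent of $Y_0,\dots,Y_j$. By the innovations fact, given these states the next increment has the law \eqref{eq:split} with $h=h_j$ and $X\sim p_{Y_j,t_j}$. Its Gaussian part has variance $\gamma^2(h_j/\gamma)+(1-\gamma)h_j=h_j$. This is the transition of the observation process. The argument applies to every target on the unit ball.
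\end{proof}

\subsection*{Preservation of Overlap}

Write $\bP$, $\bQ$ and $\bR$ for the joint laws of $(\xi,Y_1,\dots,Y_m)$ under targets $p$, $q$ and $r$. They have the same $\xi$ marginal. By (i), their $Y$ marginals are the observation laws $P$, $Q$ and $R$.

\begin{lemma}\label{lem:kl}
If $p$ satisfies the covariance condition and $\KL(r\|p)<\infty$, then
\[
\KL(\bR\|\bP)\le\KL(R\|P)+7\gamma\,\KL(r\|p).
\]
\end{lemma}

\begin{proof}
Given $\xi$, both chains have Gaussian transitions with covariance $\sigma_j^2I$. By the chain rule,
\[
\KL(\bR\|\bP)=\sum_{j<m}\frac{\E_{\bR}|\mu_j^r(Y_j)-\mu_j^p(Y_j)|^2}{2(1-\gamma)h_j}.
\]
Under $\bR$, the point $Y_j+Z_s^r$ has the law of $Y(t_j+s)$ for target $r$. By \eqref{eq:gronwall} and Cauchy--Schwarz, term $j$ is at most
\[
\frac{\gamma e^{2\gamma}}{2(1-\gamma)}\int_{t_j}^{t_j+h_j/\gamma}e(s)\,ds .
\]
A time $s$ lies in window $j$ only if $(1+s)/(1+\lambda/\gamma)\le(1+\lambda)^j\le1+s$. Since $1+\lambda/\gamma\le(1+\lambda)^{1/\gamma}$, at most $1+1/\gamma$ indices qualify. Therefore
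\[
\KL(\bR\|\bP)\le c_\gamma\cdot\tfrac12\int_0^{T'}e(s)\,ds,\qquad c_\gamma=e^{2\gamma}\,\frac{1+\gamma}{1-\gamma}.
\]
The chain rule also gives $\E\,\KL(r_{Y(s),s}\|p_{Y(s),s})\le\KL(r\|p)$. So \eqref{eq:T1} yields $e(s)\le2\alpha\,\KL(r\|p)/(1+s)$, and $\frac12\int_T^{T'}e\le\gamma\,\KL(r\|p)$. Together with \eqref{eq:girsanov},
\[
\KL(\bR\|\bP)-\KL(R\|P)\le\big(c_\gamma(1+\gamma)-1\big)\KL(r\|p).
\]
The coefficient is at most $7\gamma$ when $\gamma\le1/10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}(ii)]
Because the $\xi$ marginals agree, the two expectations equal $D_a(\bP,\bQ)$ and $H_a(\bP,\bQ)^2$. Write $\min(ap,\bar aq)=cr$, where $r$ is a probability distribution and $c\le1/2$. Then $D_a(p,q)=1-2c$. If $c=0$, then $D_a(p,q)=H_a(p,q)=1$ and there is nothing to prove.

Let $\chi(u)=u\log u-u+1$, which satisfies $(\sqrt u-1)^2\le\chi(u)\le(u-1)^2$. Define
\[
k_p=\int ap\,\chi\!\left(\frac{cr}{ap}\right)=c\,\KL(r\|p)+a\,\chi(c/a),
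\]
and define $k_q$ in the same way from $\bar aq$. The integrand of $k_p$ vanishes unless $ap>\bar aq$. On that set it is at most $(ap-\bar aq)^2/(ap)\le4(\sqrt{ap}-\sqrt{\bar aq})^2$. Thus
\begin{equation}\label{eq:k}
c\,\KL(r\|p)+c\,\KL(r\|q)\le k_p+k_q\le4H_a(p,q)^2 .
\end{equation}

Let $\bP_Y$, $\bQ_Y$ and $\bR_Y$ be the conditional laws of $\xi$ given the trajectory $Y$. By the chain rule and Lemma~\ref{lem:kl},
\[
\E_R\,\KL(\bR_Y\|\bP_Y)\le7\gamma\,\KL(r\|p),
\]
and likewise for $q$. The observation law is linear in the target, so $aP-cR$ and $\bar aQ-cR$ are nonnegative measures, with masses $a-c$ and $\bar a-c$. Decompose
\[
a\bP-\bar a\bQ=(aP-cR)\otimes\bP_Y-(\bar aQ-cR)\otimes\bQ_Y+cR\otimes(\bP_Y-\bQ_Y).
\]
In the last term, compare each conditional law with $\bR_Y$ by Pinsker's inequality. Jensen's inequality and \eqref{eq:k} then give
\begin{align*}
\|a\bP-\bar a\bQ\|_1&\le1-2c+c\sqrt{14\gamma}\left(\sqrt{\KL(r\|p)}+\sqrt{\KL(r\|q)}\right)\\
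&\le D_a(p,q)+\sqrt{28c\gamma(k_p+k_q)}\;\le\; D_a(p,q)+8\sqrt\gamma\,H_a(p,q).
\end{align*}

For the Hellinger bound, Lemma~\ref{lem:kl} and \eqref{eq:girsanov} give $\KL(\bR\|\bP)\le2\,\KL(r\|p)$. Hence
\[
\int\left(\sqrt{a\bP}-\sqrt{c\bR}\right)^2\le c\,\KL(\bR\|\bP)+a\,\chi(c/a)\le2k_p .
\]
The same holds for $q$. By the triangle inequality, $H_a(\bP,\bQ)^2\le4(k_p+k_q)\le16H_a(p,q)^2$.
\end{proof}

\subsection*{Variance Due to the Shared Noise}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}(iii)]
Let $F_j(Y_j)=\E[F(Y_m)\mid Y_j]$ and $M_j=F_{j+1}(Y_{j+1})-F_j(Y_j)$, so that $\Var F(Y_m)=\sum_j\E M_j^2$. The variable $\E[M_j\mid\xi]$ depends only on $\xi_0,\dots,\xi_j$, and it has mean zero given $\xi_0,\dots,\xi_{j-1}$. These variables are therefore orthogonal, and it suffices to show that $\E(\E[M_j\mid\xi])^2\le2\gamma\,\E M_j^2$.

Put $\Psi(z)=\E F_{j+1}(z+\sigma_j\zeta)$. By Jensen's inequality,
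\[
\E(\E[M_j\mid\xi])^2\le\E\,\Var\left(\Psi(\mu_j^p(Y_j))\mid Y_j\right).
\]
Adding a path $u$ with $u(0)=0$ to $\xi_j$ moves $\mu_j^p(y)$ by at most
\[
\gamma e^\gamma\sup_{s\le h_j/\gamma}|u(s)|\le e^\gamma\sqrt{\gamma h_j}\,\|\dot u\|_{L^2},
\]
again by Gr\"onwall's inequality. The Gaussian Poincar\'e inequality thus bounds the conditional variance by $e^{2\gamma}\gamma h_j\,\E[\,|\nabla\Psi(\mu_j^p(Y_j))|^2\mid Y_j]$.

Finally, $\nabla\Psi(z)=\sigma_j^{-1}\E[\zeta F_{j+1}(z+\sigma_j\zeta)]$, so Bessel's inequality gives $|\nabla\Psi(z)|^2\le\sigma_j^{-2}\Var F_{j+1}(z+\sigma_j\zeta)$. At $z=\mu_j^p(Y_j)$, the expectation of this variance is at most $\E M_j^2$. The resulting factor is $e^{2\gamma}\gamma/(1-\gamma)\le2\gamma$.
\end{proof}

\section*{Analysis of the Bottom-Up Construction}

\subsection*{One Thinning Step}

Fix $w$. The times $E_{x,k}/w(x)$ together form a unit rate Poisson process whose locations are i.i.d.\ from $w$ and independent of the times. Given arrival $K+1$, the first $K$ arrivals, taken in random order, are independent and uniform below it. So
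\begin{equation}\label{eq:rep}
\Thin(w)=\sum_{k=1}^K\pi_k\delta_{X_k},\qquad\pi_k=\frac{\psi(U_k)}{\sum_i\psi(U_i)},
\end{equation}
where the gaps $U_k$ above $G_*$ are i.i.d.\ unit exponentials. The locations $X_1,\dots,X_K$ and the location $X_*$ of $G_*$ are i.i.d.\ from $w$ and independent of the gaps. Let $\rho_k=\psi'(U_k)/\psi(U_k)=1+2/U_k-\beta$.

\begin{lemma}\label{lem:weights}
With the parameters \eqref{eq:params},
\[
\E\sum_k\pi_k^2\le\beta^2,\qquad\E\sum_k\pi_k\left(\rho_k^2+(\rho_k-1)^2\right)\le1+18\beta^2 .
\]
\end{lemma}

\begin{proof}
Let $c=\E\psi(U_1)=2/\beta^3$. Then $\psi(u)e^{-u}/c$ is the Gamma density with shape $3$ and rate $\beta$. Under it, $1/u$ has mean $\beta/2$, $1/u^2$ has mean $\beta^2/2$, and $e^{\beta u/2}$ has mean $8$. Consequently
\begin{equation}\label{eq:gamma}
\E\left[\psi(U_1)(\rho_1-1)^2\right]=c\beta^2,\qquad\E\left[\psi(U_1)\mathbf 1\{U_1>L\}\right]\le8ce^{-\beta L/2}=c\beta^2/10 .
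\end{equation}

We first bound the denominator. Let $S=\sum_{k\ge2}\psi(U_k)$, and split it into the sum $S'$ of five terms and the sum $S''$ of the rest. Since $\psi(u)\ge u^2$, and the maximum of five unit exponentials is below $u$ with probability at most $u^5$, we have $\E(S')^{-2}\le5$.

Discard from $S''$ the terms with $U_k>L$. Each remaining term is at most $\psi(L)\le e^{2L}\le\sqrt K$, and their sum has mean at least $Kc/2$. Chernoff's bound gives
\[
\Prob(S''<Kc/4)\le\exp(-c\sqrt K/16)\le(Kc)^{-2},
\]
where the last step uses $c\ge1$ and $L>100$. Since $S'$ and $S''$ are independent,
\[
\E S^{-2}\le25/(Kc)^2,\qquad\E S^{-1}\le5/(Kc).
\]

The sum $S$ is independent of $U_1$, and $\pi_1\le\min\{1,\psi(U_1)/S\}$. So \eqref{eq:gamma} implies
\[
A:=\E\sum_k\pi_k(\rho_k-1)^2\le5\beta^2 .
\]
Splitting according to whether $U_1\le L$ gives
\[
\E\sum_k\pi_k^2\le K\psi(L)\,c\;\E S^{-2}+\frac{Kc\beta^2}{10}\,\E S^{-1}\le\frac{25}{c\sqrt K}+\frac{\beta^2}2\le\beta^2 .
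\]

As a function of $U_k$, the weight $\pi_k$ is bounded, increasing, and zero at the origin. Its derivative is $\pi_k\rho_k(1-\pi_k)$. Integration by parts against $e^{-u}$ gives $\E[\pi_k\rho_k(1-\pi_k)]=\E\pi_k$. Therefore
\[
A':=\E\sum_k\pi_k(\rho_k-1)=\E\sum_k\pi_k^2\rho_k\le\tfrac32\,\E\sum_k\pi_k^2+\tfrac12A\le4\beta^2,
\]
where we used $\rho\le\frac32+\frac12(\rho-1)^2$. The second quantity in the lemma equals $1+2A'+2A\le1+18\beta^2$.
\end{proof}

\subsection*{Mean and Variance}

\begin{proof}[Proof of the first two claims of Lemma~\ref{lem:lists}]
By \eqref{eq:rep} and Lemma~\ref{lem:weights}, $\Thin(w)$ has mean $w$, and $\Var\,\Thin(w)(F)\le\beta^2\Var_wF$. We show by induction that a call on a block of size $2^i$ is unbiased and has variance at most $(i+1)\beta^2\Var_PF$. The case $i=0$ is immediate.

For $i>0$, the list $u$ is independent of the collection $(u_x)$, so $\E w=P$. Given $u$, the variable $w(F)$ has mean $\sum_xu(x)\E_P[F\mid x]$. By convexity, its conditional variance is at most $\sum_xu(x)\Var\,u_x(F(x,\cdot))$; this does not require the $u_x$ to be independent of each other. The induction hypothesis gives
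\[
\Var\,w(F)\le i\beta^2\big(\Var_P\,\E_P[F\mid x]+\E_P\Var_P(F\mid x)\big)=i\beta^2\,\Var_PF .
\]
Thinning adds at most $\beta^2\,\E\Var_wF\le\beta^2\Var_PF$. At the root, $(\ell+1)\beta^2\le\gamma$.
\end{proof}

\subsection*{Sensitivity to the Target}

Let $M_\tau$, $\tau\in[0,1]$, be a smooth path of distributions with full support, and let $W_\tau=W^{M_\tau}$, with one seed for all $\tau$. Dots denote derivatives in $\tau$. For a path $w_\tau$, its Fisher information is $I(w)=\sum_{x:w(x)>0}\dot w(x)^2/w(x)$.

\begin{lemma}\label{lem:fisher}
Almost surely $W_\tau$ is Lipschitz in $\tau$. At each fixed $\tau\in(0,1)$ it is almost surely differentiable, and $\E I(W)\le(1+\gamma)I(M)$.
\end{lemma}

\begin{proof}
Consider first one thinning step, applied to a Lipschitz path $w_\tau$ that is independent of its seed. Near any $w$, only finitely many pairs $(x,k)$ can be among the top $K+1$, and all of them have $w(x)>0$. So $\Thin$ is locally Lipschitz wherever its normalizer is positive.

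The normalizer vanishes only if the top $K+1$ values are tied. Values at one location are distinct, so this requires three distinct locations $x,y,z$ and indices $i,j,k$ with
\[
\left(\frac{E_{x,i}}{E_{z,k}},\frac{E_{y,j}}{E_{z,k}}\right)=\left(\frac{w_\tau(x)}{w_\tau(z)},\frac{w_\tau(y)}{w_\tau(z)}\right)
\]
for some $\tau$. The left side has a density in the plane. The right side is locally Lipschitz in $\tau$ where $w_\tau(z)>0$, so it ranges over a null set. There are countably many choices of indices, so almost surely no such tie occurs. By compactness, $\Thin(w_\tau)$ is Lipschitz.

Fix an interior $\tau$ at which $w$ is differentiable. Almost surely the top $K+2$ values are distinct, and then $\Thin$ is smooth near $w_\tau$. Zero entries of $w$ have zero derivative, so the score $s=\dot w/w$ has mean zero and variance $I(w)$ under $w$. In \eqref{eq:rep} we have $\dot U_k=s(X_k)-s(X_*)$.

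Merging equal locations cannot increase Fisher information. The Fisher information of $\pi$ is the variance, under $\pi$, of the numbers $\rho_k\dot U_k$. Bounding this variance by the second moment about $-s(X_*)$,
\[
I(\Thin(w))\le\sum_k\pi_k\big(\rho_ks(X_k)+(1-\rho_k)s(X_*)\big)^2 .
\]
Average first over the locations and then over the gaps. Lemma~\ref{lem:weights} gives
\[
\E I(\Thin(w))\le(1+18\beta^2)I(w).
\]

Now argue by induction over the tree. The product $w(x,x')=u(x)u_x(x')$ inherits the Lipschitz property and differentiability from its factors. Each $u_x$ is normalized, so
\[
I(w)=I(u)+\sum_xu(x)I(u_x).
\]
The same chain rule holds for $M$ with its marginal and conditionals. Since $u$ is unbiased and independent of the $u_x$, the product step preserves the factor in the induction hypothesis. Each thinning step multiplies that factor by at most $1+18\beta^2$. At the root it is $(1+18\beta^2)^{\ell+1}\le e^{\gamma/2}\le1+\gamma$.
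\end{proof}

\begin{proof}[Proof of the last claim of Lemma~\ref{lem:lists}]
Let $f_\tau=(1-\tau)aP+\tau\bar aQ$, let $z_\tau\le1$ be its mass, and let $M_\tau=f_\tau/z_\tau$. This path is used only in the analysis, so it need not have any product structure. Write $s=\dot M/M$, and $\hat s=\dot W/W$ on the support of $W$.

Lemma~\ref{lem:fisher} bounds $\E\|\dot W\|_1$ uniformly in $\tau$. Since $\E W_\tau=M_\tau$, Fubini's theorem gives $\E\dot W=\dot M$ for almost every $\tau$. At such $\tau$,
\[
\E\sum_xW(\hat s-s)^2=\E I(W)-2\sum_xs\dot M+I(M)=\E I(W)-I(M)\le\gamma I(M).
\]
The derivative of $z_\tau W_\tau$ is $zW\,(\dot f/f+\hat s-s)$. Hence
\[
\E\left\|\frac{d}{d\tau}(z_\tau W_\tau)\right\|_1\le\|\dot f\|_1+z\sqrt{\gamma I(M)} .
\]
Here $\|\dot f\|_1=D_a(P,Q)$, and
\[
z^2I(M)\le\sum_x\frac{\dot f^2}{f}\le\frac1{\min(\tau,1-\tau)}\sum_x\frac{(aP-\bar aQ)^2}{aP+\bar aQ}\le\frac{2H_a(P,Q)^2}{\min(\tau,1-\tau)} .
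\]
The path $z_\tau W_\tau$ runs from $aW^P$ to $\bar aW^Q$. Integrating, and using $\int_0^1\min(\tau,1-\tau)^{-1/2}d\tau=2\sqrt2$, proves the claim.
\end{proof}

\section*{Analysis of the Sampler}

\subsection*{Numerical Error}

Fix any $y\in\R^d$. Compare the exact flow started at $y$ with the Euler scheme started at $[y]$, under the same noise. The exact drift $b_s$ is a martingale bounded by $1$. Let $\underline s$ be the Euler time preceding $s$. Orthogonality of martingale increments shows that $\int\E|b_s-b_{\underline s}|^2ds$ is at most the step length $\theta^2h_j/\gamma$. So freezing the drift contributes a total error of at most $\theta h_j/\gamma$ in $L^2$. The oracle errors contribute at most the same amount. The discrete Gr\"onwall inequality multiplies these errors, and the initial one, by at most $e^\gamma$. After the shrinkage by $\gamma$,
\begin{equation}\label{eq:euler}
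\left(\E\,|\hat\mu_j^p([y])-\mu_j^p(y)|^2\right)^{1/2}\le2|y-[y]|+3\theta h_j .
\end{equation}
Also $|y-[y]|^2\le\theta^2(d+|y|^4)$, and $1/(2m)\le h_j\le T$. For any target on the unit ball, $\E|Y_j|^4$ is polynomial in $d$ and $T$.

Regard the private randomness for all pairs $(j,y)$ as drawn in advance. Given this and $\xi$, consider the Gaussian chain obtained from \eqref{eq:chain} by replacing $\mu_j^p(Y_j)$ with $\hat\mu_j^p([Y_j])$. Its rounded trajectory has law $\hat P$. The expected relative entropy of $P^\xi$ with respect to this chain is
\[
\sum_j\frac{\E\,|\hat\mu_j^p([Y_j])-\mu_j^p(Y_j)|^2}{2\sigma_j^2}\le\theta^2\,\mathrm{poly}(d,m,T).
\]
Here $Y_j$ follows the ideal chain and is independent of $\xi_j$ and of the private randomness, so \eqref{eq:euler} applies. Let $[P^\xi]$ be the law of the rounded ideal trajectory. By Pinsker's inequality, a polynomial choice of $1/\theta$ ensures
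\begin{equation}\label{eq:num}
\E\,\TV(\hat P,[P^\xi])\le\delta^2,\qquad\E|Y_m-[Y_m]|\le\delta .
\end{equation}

\subsection*{Length of the Seed}

The arrival times and the Gumbels $G(x)$ are computed from i.i.d.\ unit exponentials, indexed by keys of polynomial length. Let $k$ be a deterministic bound on the number of keys read by two runs together. Store $\lceil k^2/\delta\rceil$ independent exponentials, rounded up to a power of two in number, and map keys to them by a pairwise independent hash function.

Run both targets with fully independent exponentials. The keys they read are independent of the hash function, so it is injective on them except with probability at most $\delta$. Until a collision occurs, each new key reaches an unread table entry. The two versions can therefore be coupled to coincide except with probability $\delta$. Below we analyze the fully independent version, and this changes each probability by at most $\delta$.

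\subsection*{Proof of Theorem~\ref{thm:general}}

Given $\xi$ and the private randomness, $\hat P$ and $\hat Q$ are fixed distributions with full support, so Lemma~\ref{lem:lists} applies to them. Write $W=W^{\hat P}$ and $W'=W^{\hat Q}$.

\emph{Marginal.} Since $W$ is unbiased, $\Lambda_p$ has conditional law $\hat P$. By \eqref{eq:num}, its last state is within $\delta^2$ in total variation of $[Y_m]$. The laws of $[Y_m]+\sqrt T\zeta$ and $Y_m+\sqrt T\zeta$ differ by at most $\E|Y_m-[Y_m]|/\sqrt T\le\delta$. By Theorem~\ref{thm:rounds}(i), $(Y_m+\sqrt T\zeta)/T$ has the law of $X+\sqrt{2/T}\,\zeta$. The decoding condition gives (a).

\emph{Disagreement.} Rounding does not increase $D_a$ or $H_a$, and the squared Hellinger distance is at most the total variation distance. So \eqref{eq:num} and Theorem~\ref{thm:rounds}(ii) give
\[
\E D_a(\hat P,\hat Q)\le D_a(p,q)+8\sqrt\gamma\,H_a(p,q)+C\delta,\qquad\E H_a(\hat P,\hat Q)\le4H_a(p,q)+C\delta .
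\]
By Lemma~\ref{lem:lists},
\begin{equation}\label{eq:upper}
\E D_a(W,W')\le D_a(p,q)+24\sqrt\gamma\,H_a(p,q)+C\delta .
\end{equation}
Given the lists, the labels agree with probability $J(W,W')\ge1-2D_{1/2}(W,W')$. This proves (c) when $48\sqrt\gamma\le\varepsilon$.

\emph{Agreement probability.} Fix $a\in(0,1)$. Choose $S:\R^d\to\{-1,1\}$ with $a\,\E_pS-\bar a\,\E_qS=D_a(p,q)$. For a label $(y_1,\dots,y_m)$, put
\[
F(y_m)=\E_\zeta\,S\big(\Phi((y_m+\sqrt T\zeta)/T)\big).
\]
Compare $W(F)$ successively with $\hat P(F)$, $\E[F([Y_m])\mid\xi]$, $\E F([Y_m])$ and $\E_pS$. The expected absolute differences are bounded by Lemma~\ref{lem:lists}, by \eqref{eq:num}, by Theorem~\ref{thm:rounds}(iii), and by the proof of (a), respectively. Thus
\[
\E|W(F)-\E_pS|\le\sqrt\gamma+\sqrt{2\gamma}+C\delta,
\]
and likewise for $W'$ and $q$. Since $|F|\le1$, we have $D_a(W,W')\ge aW(F)-\bar aW'(F)$, and so
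\[
\E\big(D_a(p,q)-D_a(W,W')\big)_+\le C(\sqrt\gamma+\delta).
\]
With \eqref{eq:upper} this gives $\E|D_a(W,W')-D_a(p,q)|\le C(\sqrt\gamma+\delta)$ for every $a\in(0,1)$. By Lemma~\ref{lem:J} and Jensen's inequality,
\[
|\E J(W,W')-J(p,q)|\le C\big(\gamma^{1/4}+\sqrt\delta\big).
\]
This proves (b) when $\gamma$ is a small enough multiple of $\varepsilon^4$.

\emph{Cost.} Each request for a round takes $\theta^{-2}$ oracle calls and time polynomial in $d,m,K,1/\theta$. Let $n_0=dT/\delta$. If $\alpha$ is polylogarithmic in $n_0$, then so is $m$, and $\ell=O(\log n_0)$. Both $K$ and the bound \eqref{eq:cost} are then at most
\[
\exp\left(O_\varepsilon\big(\sqrt{\log n_0}\,(\log\log n_0)^2\big)\right)=n_0^{o(1)} .
\]
The number of keys read, and hence the length of the seed, is polynomial as well. \qed

\subsection*{Proof of Theorem~\ref{thm:variant}}

Each round is drawn exactly from its conditional law, so the trajectory has conditional law $\hat P$. Part (a) follows as above. The cost is that of $m$ single rounds.

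For the disagreement we may assume $v\le1/2$. Write $p=(1-v)r+vp'$, where $r\propto\min(p,q)$ and $p'$ is a probability distribution. We introduce a reference run with target $r$ and the same seed. From its continuous state $Y_j$, it draws the rounded next state by applying the shared one-round procedure to the law of $[\mu_j^r(Y_j)+\sigma_j\zeta_j]$. It then privately draws $Y_{j+1}$ from that Gaussian, conditioned on the rounded value. The reference run has law exactly $\bR$. By symmetry and a union bound, it suffices to bound the probability that the run for $p$ ever differs from the rounded reference run.

For Gaussians with covariance $\sigma_j^2I$ whose means differ by $z$, both $\TV$ and $H$ are at most $|z|/\sigma_j$. By Lemma~\ref{lem:lists}, the one-round procedure disagrees on their roundings with probability at most $C|z|/\sigma_j$. So the first difference occurs in round $j$ with probability at most
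\[
\frac C{\sigma_j}\,\E|\hat\mu_j^p([Y_j])-\mu_j^p(Y_j)|+\frac C{\sigma_j}\,\E|\mu_j^p(Y_j)-\mu_j^r(Y_j)| .
\]
By \eqref{eq:euler}, the first terms sum to at most $\delta$ for a polynomial choice of $1/\theta$. The second terms vanish if $v=0$, so assume $v>0$.

Let $Y(s)$ be the observation process for $r$. The posterior $p_{Y(s),s}$ is a mixture of $r_{Y(s),s}$ and $p'_{Y(s),s}$. Let $o$ be the odds of the second component. It equals $v/(1-v)$ times the likelihood ratio of $Y(s)$ under $p'$ against $r$, so $\E o=v/(1-v)$. At the point $(Y(s),s)$ we have
\[
b^p-b^r=o\,(b^{p'}-b^p),\qquad\KL(p'_{Y(s),s}\|p_{Y(s),s})\le\log(1+1/o).
\]
The function $o\sqrt{\log(1+1/o)}$ is concave, being the perspective of a concave function. So \eqref{eq:T1} and Jensen's inequality give
\[
\E|b^p-b^r|\le\sqrt{\frac{2\alpha}{1+s}}\;\frac v{1-v}\sqrt{\log(1/v)} .
\]
Substituting into \eqref{eq:gronwall},
\[
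\frac1{\sigma_j}\,\E|\mu_j^p(Y_j)-\mu_j^r(Y_j)|\le C\sqrt{\frac{\alpha h_j}{1+t_j}}\;v\sqrt{\log(1/v)}\le Cv\sqrt{\log(1/v)},
\]
because $\alpha h_j/(1+t_j)=\alpha\lambda\le1$. Summing over the $m=O(\alpha\log(1+T))$ rounds completes the proof. \qed

\end{document}
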